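# Kernel Annealing and Lattice Hardness for Gaussian Compressive Sensing When Almost All Measurements Are Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust compressive sensing (CS) of a $K$-sparse signal in $\mathbb R^N$ when only a small fraction $\alpha$ of the Gaussian measurements is reliable. The others carry arbitrary noise that is independent of the sensing matrix. Let $D\asymp K\log(eN/K)$ be the number of measurements that basis pursuit needs without noise. Known polynomial-time decoders need order $D/\alpha^2$ measurements. The known lower bound, for statistical query algorithms and $K=N$, is about $\sqrt N/\alpha^2$.

We show that, for every $\varepsilon>0$ and all small $\alpha$, a zero-attracting gradient algorithm with an annealed, deconvolved kernel recovers the signal stably in polynomial time from
$$(1+\varepsilon)\frac{\pi^2D}{\alpha^2\log(1/\alpha)}$$
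measurements. We then prove lower bounds for noise-stable polynomial-time decoders, with $K$ and $1/\alpha$ fixed powers of $N$. Such a decoder cannot use $K^{1-\varepsilon}/\alpha^2$ measurements unless worst-case lattice problems have polynomial-time quantum algorithms. If continuous learning with errors is exponentially hard, then for $K=N$ our bound has the optimal order, including the logarithm, among decoders with polylogarithmic noise gain. Finally, for fixed small $\alpha$ and very sparse signals, an unconditional lower bound for low-degree tests matches the constant $\pi^2$.

## I. Introduction

A sparse signal can be reconstructed from a small number of random linear measurements [1], [2]. Impulsive noise increases this number and defeats decoders based on least squares. He, Wang, Wang, Cao and Chen [3] approached this difficulty through the adaptive filtering framework of [4]. Their $l_0$-MCC algorithm combines a nonconvex correntropy cost, zero attraction, and a kernel width that decreases during the iterations. They derived step-size conditions for stability and used simulations to study reconstruction as the number of measurements and the outlier rate vary. These experiments raise two questions. How many measurements does a fast decoder need at a given outlier rate? Can an annealed nonconvex cost provably improve on the guarantees of convex costs?

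We consider noise that is arbitrary but independent of the sensing matrix, known as *oblivious* noise. Recovery is then possible even when the fraction $\alpha$ of reliable measurements is close to zero [5], [6]. Convex estimators succeed with order $N/\alpha^2$ measurements for dense signals [7], [8], and with order $K\log N/\alpha^2$ for sparse signals [9]. Without a limit on computation, $O(N/\alpha)$ measurements suffice when the reliable ones are exact.

The closest earlier work is by Diakonikolas, Gao, Kane, Lafferty and Pensia [10]. Using discrete Gaussian noise, they proved a statistical query lower bound of $\tilde\Omega(\sqrt N/\alpha^2)$. This leaves a gap of $\sqrt N$ and concerns a restricted model of computation. Compton and Schramm [11] obtain a better dependence on $\alpha$ when the noise is symmetric and unimodal. Noise chosen after seeing the matrix is a different problem [12].

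In this paper we prove three results about the quantity
$$M_*=\frac{\pi^2D}{\alpha^2\log(1/\alpha)},\tag{1}$$
where $D$ is defined in (3).

1. For all $K\le N$ and all $\alpha\le\alpha_0(\varepsilon)$, an annealed gradient algorithm succeeds in polynomial time with $(1+\varepsilon)M_*$ Gaussian measurements (Theorem 1). Thus order $D/\alpha^2$ is not necessary.

2. We reduce continuous learning with errors (CLWE) [13] to noise-stable robust CS (Theorem 2). When $K$ and $1/\alpha$ are fixed powers of $N$, worst-case quantum hardness of lattice problems implies that $K^{1-o(1)}/\alpha^2$ measurements are necessary. For $K=N$ and polylogarithmic noise gain, exponential hardness of CLWE implies that the polynomial-time measurement complexity is $\Theta(M_*)$ (Corollary 1).

3. For fixed small $\alpha$, with $K\to\infty$ at most a small power of $N$, low-degree tests cannot detect the signal from $(1-\varepsilon)M_*$ measurements (Theorem 3).

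The algorithm comes from a property of kernel annealing. If the width decreases slowly, progress is needed only when the estimation error is almost equal to the width. At those times the residual is the noise plus a Gaussian variable of essentially *known* variance. The resulting Gaussian blur can be undone in advance, in the design of the cost.

Several ingredients have earlier sources. Deconvolution kernels are classical [14], as are geometrically decreasing subgradient steps [15]. Gaussian-smoothed noise laws govern optimal M-estimation in [16]. CLWE was reduced to a different sparse regression problem in [17]. Our reduction is related to the treatment of noisy hints about LWE secrets [18], [19], and it uses Peikert's sampler [20]. The noise law in Theorem 3 is a localized version of the lattice law proposed for Mallows' minimum Fisher information problem [21], whose limiting regimes were studied by Bickel [22]. The proof of that theorem uses conditioning as in [23] and coordinate degree as in [24].

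Section II fixes the model. Section III presents the algorithm and Section IV proves its convergence. Section V gives the lower bounds, and Section VI concludes. Technical estimates are proved in the appendices.

## II. Backgrounds

### A. Compressive sensing with oblivious noise

We observe
$$y=\Phi x+v,\qquad \|x\|_0\le K,\qquad \#\{m:|v_m|\le\zeta\}\ge\alpha M.\tag{2}$$
The matrix $\Phi\in\mathbb R^{M\times N}$ has independent $N(0,1)$ entries and rows $\phi_m^T$. The vectors $x$ and $v$ are fixed, or random and independent of $\Phi$. No symmetry, density or moment of the noise is assumed. We take $N\ge2$ and $M\ge K/\alpha$, so that at least $K$ measurements are reliable.

A decoder receives $\Phi,y,K,\alpha,\zeta$ and a bound $\sigma_0\ge\|x\|$. It has *noise gain* $A$ if, for every $\zeta>0$ and every $x,v$ satisfying (2), its output obeys $\|\hat x-x\|\le A\zeta$ with probability at least $2/3$. Polynomial time means polynomial in $M$, $N$ and $\log(2+\sigma_0/\zeta)$. Real arithmetic and one-dimensional Gaussian sampling count as unit operations.

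Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $g\sim N(0,1)$, and $\gamma_s$ is the $N(0,s^2)$ density. We write $L=\log(1/\alpha)$ and use $C$ for absolute constants. Define
$$D=\min_{\tau\ge0}\left\{K(1+\tau^2)+(N-K)E(|g|-\tau)_+^2\right\},\tag{3}$$
and let $\tau$ denote a minimizer. This is the usual formula for the phase transition of basis pursuit [25]. It equals $N$ when $K=N$. Since $E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$,
$$K\le D\le 2K\log(N/K)+2K.\tag{4}$$

### B. Correntropy and kernel annealing

Up to scaling, the correntropy filter of [3] updates its estimate $w$ along $\psi(e_m/\sigma)\phi_m$, where $e_m=y_m-\phi_m^Tw$ and $\psi(u)=ue^{-u^2/2}$. It then attracts small coefficients to zero. The width $\sigma$ decreases exponentially towards a floor. We keep this structure, use the full batch, and redesign $\psi$ and the attractor.

### C. Continuous learning with errors

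In the problem $\mathrm{CLWE}(\ell,\zeta)$ one receives independent pairs $(a,b)$ with $a\sim N(0,I_\ell)$. The task is to decide whether $b$ is uniform on $[0,1)$ and independent of $a$, or
$$b=a^Ts_*+e\pmod 1,\qquad e\sim N(0,\zeta^2).$$
The secret $s_*$ is common to all pairs and is uniform on the sphere of radius $\sqrt\ell$. In the normalization of [13], the frequency parameter is $\sqrt{2\pi\ell}\ge2\sqrt\ell$ and the noise parameter is $\sqrt{2\pi}\,\zeta$.

**Fact (Bruna, Regev, Song and Tang [13]).** *Fix $c>0$. Suppose that $\mathrm{CLWE}(\ell,\ell^{-c})$ can be solved with constant advantage in polynomial time. Then the worst-case lattice problems GapSVP and SIVP in dimension $\ell$ can be approximated within $\tilde O(\ell^{c+1})$ in quantum polynomial time.*

One of our conclusions uses a stronger assumption. It is the CLWE counterpart of the conjecture that these lattice problems need exponential time.

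**Hypothesis E.** *For every $c>0$, no algorithm solves $\mathrm{CLWE}(\ell,\ell^{-c})$ with constant advantage in time $2^{o(\ell)}$.*

## III. Deconvolved Kernel Based Algorithm for Compressive Sensing

### A. The error nonlinearity

Suppose that $\|w-x\|=\sigma$ and that $\psi$ tends to $\pm1$ at $\pm\infty$. The reliable measurements pull $w$ towards $x$ with strength $\alpha E\psi'(g)$. Distant outliers cause a fluctuation of size $\sqrt{D/M}$. For a convex cost, $\psi$ is monotone and $E\psi'(g)\le\sqrt{2/\pi}$, which leads to the requirement $M\gtrsim D/\alpha^2$.

To prevent outliers from producing a negative drift, however, only the Gaussian smoothing of $\psi$ has to be monotone. This leaves room for a larger slope. Fix $\varepsilon\in(0,1)$, put $\eta=\varepsilon/20$ and $\omega=\sqrt{(1-\eta)L}$, and define
$$\psi(u)=\frac2\pi\int_0^\omega\Big(1-\frac\xi\omega\Big)e^{\xi^2/2}\,\frac{\sin\xi u}{\xi}\,d\xi+\frac{2\eta}{\pi}\arctan u.\tag{5}$$
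The derivative of the first term is a Fejér kernel deconvolved by a Gaussian. The second term compensates for the fluctuations caused by its large oscillations.

**Lemma 1.** *Let $\omega\ge1$ and $B=C\omega^3e^{\omega^2/2}$, with $C$ sufficiently large. Then*
$$|\psi'(u)|\le\frac{B}{1+u^2},\qquad \psi(\pm\infty)=\pm(1+\eta).\tag{6}$$
*For all $u\in\mathbb R$ and $1\le r\le2$,*
$$E\psi'(u+rg)\ge\frac\omega\pi\Big(1-\frac{\omega^2(u^2+r^2-1)}{12}\Big)_++\frac{\eta}{8(1+u^2)}.\tag{7}$$

The proof is given in Appendix A.

### B. The annealed algorithm

Set
$$\lambda=\frac{(1+\eta)\tau}{\sqrt M},\qquad \mu=\frac{\alpha^2}{N},\qquad\theta=\frac{\alpha^3}{8N},\qquad\sigma_{\min}=5\zeta\sqrt{L/\varepsilon},$$
and define the update direction
$$d(w,\sigma)=\frac1M\sum_{m=1}^M\psi\Big(\frac{y_m-\phi_m^Tw}{\sigma}\Big)\phi_m-\lambda\,\mathrm{sign}(w).\tag{8}$$

**Algorithm 1**

*Initialization:* $i=0$ and $w(0)=0$.

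*Computation:* while $\sigma_i\ge\sigma_{\min}$, do the following.

1. Gradient step: $w^+=w(i)+\mu\sigma_i\,d(w(i),\sigma_i)$.
2. Annealing: $\sigma_{i+1}=(1-\theta)\sigma_i$.
3. Zero attraction: let $\bar w$ keep the $K$ entries of $w^+$ of largest magnitude, with zeros elsewhere. Let $w(i+1)$ be the Euclidean projection of $w^+$ onto $\{w:\|w-\bar w\|_1\le6\sqrt K\sigma_{i+1}\}$.
4. Set $i=i+1$.

*Remark 1:* Step 3 soft-thresholds the small coefficients and leaves the $K$ largest unchanged. The function $\psi$ can be evaluated by quadrature, or from (6) for large arguments. Inverse polynomial accuracy suffices because inequality (13) below has slack.

## IV. Convergence Analysis

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, $1\le K\le N$ and $M\ge(1+\varepsilon)M_*$, and let $x,v$ satisfy (2). With probability at least $1-Ce^{-\varepsilon^2D/800}$, every iterate of Algorithm 1 satisfies*
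$$\|w(i)-x\|\le2\sigma_0(1-\theta)^i.$$
*If $\zeta=0$, the iterates therefore converge to $x$. If $\zeta>0$, the algorithm stops after $O(N\alpha^{-3}\log(2+\sigma_0/\zeta))$ iterations with error at most $10\zeta\sqrt{L/\varepsilon}$.*

The same measurements are used at every iteration, and $\alpha$ may depend on $N$. In the proof, $\alpha$ is always taken small enough in terms of $\varepsilon$ alone.

### A. A uniform drift bound

Let $\delta=\eta/\omega^2\le\eta$ and $\mathcal H=\{h:\|h\|\le2,\ \|h\|_1\le12\sqrt K\}$.

**Lemma 2.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-Ce^{-\eta^2D/2}$. For every positive $\sigma\ge\sigma_{\min}$ and every $w$ such that $h=(x-w)/\sigma$ belongs to $\mathcal H$ and satisfies $1\le\|h\|\le1+\delta$,*
$$h^Td(w,\sigma)\ge\alpha.$$

*Proof.* Let $c_m=1+\eta$ if $v_m\ge0$, and $c_m=-(1+\eta)$ otherwise. Define
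$$u_m=\frac{v_m}\sigma,\qquad f_m(t)=t\,[\psi(u_m+t)-c_m],\qquad\nu=\frac1M\sum_m\frac1{1+u_m^2}.$$
Then
$$h^Td=h^T\Big(\frac{\Phi^Tc}M-\lambda\,\mathrm{sign}(w)\Big)+\frac1M\sum_mf_m(\phi_m^Th).\tag{9}$$

The vector $c$ depends on neither $w$ nor $\sigma$. Hence $\Phi^Tc/M=(1+\eta)G/\sqrt M$ for a single vector $G\sim N(0,I_N)$. Monotonicity of the subdifferential gives $h^T\mathrm{sign}(w)\le h^Tz$ for every $z\in\partial\|x\|_1$.

By (3), $E\,\mathrm{dist}^2(G,\tau\partial\|x\|_1)\le D$. Gaussian concentration bounds this distance by $(1+\eta)\sqrt D$ with probability at least $1-e^{-\eta^2D/2}$. On that event the first term of (9) is at least
$$-(1+\eta)^3\sqrt{D/M}.\tag{10}$$

For the second term, put $r=\|h\|$. Gaussian integration by parts gives $Ef_m(rg)=r^2E\psi'(u_m+rg)$. We have $\omega^2(r^2-1)\le3\eta$, and each reliable measurement has $\omega^2u_m^2\le\eta$. Thus (7) yields
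$$\frac1M\sum_mEf_m(rg)\ge(1-\eta)\frac{\alpha\omega}\pi+\frac\eta8\nu.\tag{11}$$

Appendix B shows that, with probability at least $1-Ce^{-D/2}$, simultaneously for all $\sigma>0$ and $h\in\mathcal H$,
$$\frac1M\sum_m\big[Ef_m(\|h\|g)-f_m(\phi_m^Th)\big]\le\frac\eta8\nu+\frac C\eta L^7\alpha^{1+\eta}.\tag{12}$$

For $\eta\le1/20$ we have $(1-\eta)^{3/2}\ge1-1.5\eta$ and $(1+\eta)^3(1+20\eta)^{-1/2}\le1-2.6\eta$. Combining (9)–(12) with $M\ge(1+20\eta)M_*$ gives
$$h^Td\ge\frac{\eta\alpha\sqrt L}{\pi}-\frac C\eta L^7\alpha^{1+\eta}.\tag{13}$$
For small $\alpha$ this is at least $2\alpha$. ∎

### B. Proof of Theorem 1

Assume the event of Lemma 2. Assume also that $\|\Phi\|_F\le2\sqrt{MN}$, which fails with probability at most $e^{-MN/2}$. By (6), $|\psi|\le\pi B/2$. Moreover $\lambda\le2$, since $\tau^2\le D\le M$. Therefore, for all $w$ and $\sigma$,
$$\|d(w,\sigma)\|\le(\pi B+2)\sqrt N\le\sqrt{N/\alpha}.$$

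We prove by induction that
$$\|w(i)-x\|\le(1+\delta)\sigma_i,\qquad\|w(i)-x\|_1\le12\sqrt K\sigma_i.\tag{14}$$
This holds for $i=0$. Suppose that it holds at step $i$, and put $h=(x-w(i))/\sigma_i$. Then $(x-w^+)/\sigma_i=h-\mu d$.

If $\|h\|\ge1$, Lemma 2 gives
$$\|h-\mu d\|^2\le(1+\delta)^2-2\mu\alpha+\frac{\mu^2N}\alpha=(1+\delta)^2-\frac{\alpha^3}N\le(1+\delta)^2(1-\theta)^2.$$
If $\|h\|<1$, the step is too short to do harm:
$$\|h-\mu d\|\le1+\alpha^{3/2}\le(1+\delta)(1-\theta).$$
In both cases $\|w^+-x\|\le(1+\delta)\sigma_{i+1}$.

Since $\bar w$ is a best $K$-sparse approximation of $w^+$, we get $\|\bar w-x\|\le2\|w^+-x\|\le4\sigma_{i+1}$. Hence $\|\bar w-x\|_1\le4\sqrt{2K}\sigma_{i+1}$, and the convex set in Step 3 contains $x$. The projection does not increase the distance to $x$, and the set has $l_1$ diameter $12\sqrt K\sigma_{i+1}$. This proves (14) at step $i+1$, and the theorem follows. ∎

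## V. Lower Bounds on the Number of Measurements

### A. General polynomial-time decoders: reduction from lattice problems

If the noise lies close to the integers, then $y\bmod1$ is a CLWE instance. A reduction must go in the opposite direction and supply the integer parts, which are correlated with the unknown signal. We achieve this by adding a known, data-dependent vector to the secret.

**Theorem 2.** *Consider parameters with $\ell\to\infty$, $\log M\le\ell<K\le N$ and*
$$\frac K\alpha\le M\le\frac{K}{1280\,\alpha^2\ell}.\tag{15}$$
*Suppose that a decoder for $(K,N,M,\alpha)$ has noise gain $A\ge1$. Then, for any $0<\zeta\le1/(20A)$, $\mathrm{CLWE}(\ell,\zeta)$ can be solved with advantage $2/3-o(1)$. The procedure uses $M+\ell$ samples, one call to the decoder with $\sigma_0=1/\alpha$, and $\mathrm{poly}(M,N)$ further operations.*

*Proof.* We construct an instance with $K$ columns. Appending $N-K$ independent Gaussian columns then gives an instance of (2). Put
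$$W=\frac1{8\alpha},\qquad\rho^2=\frac{W^2}{10},\qquad\vartheta_s(u)=\sum_{k\in\mathbb Z}\gamma_s(u+k).$$
By (15), $\rho^2K/M\ge2\ell$. In particular $\rho^2\ge2\log M$, so Poisson summation gives, uniformly in $u$ and in $s\ge\rho$,
$$\vartheta_s(u)=\sum_{k\in\mathbb Z}e^{-2\pi^2s^2k^2}\cos(2\pi ku)=1+o(1/M).\tag{16}$$
We describe the procedure and analyze it first when the samples $(a_m,b_m)$ come from a secret $s_*$.

*Step 1: enlarge the secret.* Draw $R^2\sim(\rho^2/M)\chi_K^2$. Abort if $R^2<\ell$, which has probability $o(1)$. Extend each of $a_1,\dots,a_M$ to $K$ coordinates with independent standard Gaussians. Add $\sqrt{R^2-\ell}$ times coordinate $\ell+1$ of $a_m$ to $b_m$. The secret is now $(s_*,\sqrt{R^2-\ell},0,\dots,0)$, which has norm $R$.

Apply a common Haar orthogonal matrix $O$ to the $a_m$, and use the results as the rows of $\Phi$. Then $b=\Phi s_0+e\pmod1$, where $s_0$ is the rotated secret. Up to $o(1)$ in total variation, $\Phi$, $s_0$ and $e$ are independent, $\Phi$ is standard Gaussian, and $s_0\sim N(0,\rho^2I/M)$.

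*Step 2: shape the secret.* Abort if $\|\Phi\|>3\sqrt M$, which has probability $o(1)$. Otherwise
$$\Sigma:=W^2(MI+\Phi^T\Phi)^{-1}\succeq\frac{\rho^2}MI,\qquad\Gamma:=W^2\Big(I+\frac{\Phi\Phi^T}M\Big)^{-1}\succeq\rho^2I.$$
Draw $s_1\sim N(0,\Sigma-\rho^2I/M)$ and add $\Phi s_1$ to $b$ modulo 1. Given $\Phi$, the new secret $s=s_0+s_1$ has law $N(0,\Sigma)$. Given $\Phi$ and $s$, the vector $b\in[0,1)^M$ has density $\prod_m\vartheta_\zeta(b_m-\phi_m^Ts)$.

*Step 3: supply the integer parts.* Draw $p\sim N(0,\Gamma-\rho^2I)$. Independently for each $m$, choose $z_m\in b_m+\mathbb Z$ with probability $\gamma_\rho(z_m-p_m)/\vartheta_\rho(b_m-p_m)$.

By (16), the product of the denominators is $1+o(1)$ uniformly. Integrating out $p$, the density of $(s,z)$ given $\Phi$ is
$$(1+o(1))\,n_\Sigma(s)\,n_\Gamma(z)\prod_m\vartheta_\zeta(z_m-\phi_m^Ts),\tag{17}$$
where $n_\Sigma$ and $n_\Gamma$ are the centered Gaussian densities with these covariances.

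*Step 4: change variables.* Define
$$x=s+\frac{\Phi^Tz}M,\qquad v=z-\Phi s,\qquad y=z+\frac{\Phi\Phi^Tz}M.\tag{18}$$
Then $y=\Phi x+v$, and $y$ is computed without knowing $s$. The cross terms cancel in the identity
$$M\|x\|^2+\|v\|^2=W^2\big(s^T\Sigma^{-1}s+z^T\Gamma^{-1}z\big).$$
So the linear map $(s,z)\mapsto(x,v)$ is invertible and carries $N(0,\Sigma)\otimes N(0,\Gamma)$ to $N(0,W^2I/M)\otimes N(0,W^2I)$. By (17), the density of $(x,v)$ given $\Phi$ is
$$(1+o(1))\prod_{j=1}^K\gamma_{W/\sqrt M}(x_j)\prod_{m=1}^M\gamma_W(v_m)\vartheta_\zeta(v_m).\tag{19}$$

By (16), $Z:=\int\gamma_W\vartheta_\zeta=\int_0^1\vartheta_W\vartheta_\zeta=1+o(1/M)$. Consequently, up to $o(1)$ in total variation, $(x,v)$ is independent of $\Phi$, and the $v_m$ are independent with density $\gamma_W\vartheta_\zeta/Z$. Under this law,
$$\Pr(|v_m|\le\zeta)\ge0.68\,\gamma_W(\zeta)/Z\ge\frac1{4W}=2\alpha.$$
Since $\alpha M\to\infty$, condition (2) holds with probability $1-o(1)$. So does $\|x\|\le2W\le\sigma_0$.

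*Step 5: decode and test.* Run the decoder, stopping it at its time bound. With probability at least $2/3-o(1)$, it returns $\hat x$ within $1/20$ of $x$. Keep its first $K$ coordinates, subtract $\Phi^Tz/M+s_1$, apply $O^T$, and keep the first $\ell$ coordinates. The result $\hat s$ satisfies $\|\hat s-s_*\|\le1/20$.

Accept if the average of $\cos2\pi(b-a^T\hat s)$ over the $\ell$ unused samples exceeds $1/2$. After successful decoding, each term has mean
$$\exp\big(-2\pi^2(\zeta^2+\|\hat s-s_*\|^2)\big)>0.9.$$
If the labels are uniform, each term has mean zero for any $\hat s$. Hoeffding's inequality completes the proof. ∎

**Corollary 1.** *Fix $a>0$ and $0<b\le1$, and let $\alpha=N^{-a}$ and $K=\lceil N^b\rceil$.*

*(i) Suppose that a polynomial-time decoder has noise gain $N^{O(1)}$ with $M\le K^{1-\varepsilon}/\alpha^2$, for a fixed $\varepsilon\in(0,1)$. Then GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

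*(ii) Under Hypothesis E, no polynomial-time decoder has noise gain $(\log N)^{O(1)}$ with $M=o\big(K/(\alpha^2\log(1/\alpha))\big)$. For $K=N$, the optimal order of $M$ for such decoders is therefore $N/(\alpha^2\log(1/\alpha))$.*

*Proof.* (i) Given $\ell$, take $N=\lceil\ell^{2/(b\varepsilon)}\rceil$. Then $K^\varepsilon\ge\ell^2$, so Theorem 2 applies for large $\ell$. The quantities $M$, $N$ and $A$ are polynomial in $\ell$. Choose $\zeta=\ell^{-c}$ with $c$ large and apply the Fact of Section II-C.

(ii) Put $\ell_N=\min\{K/(1280\alpha^2M),\log^2N\}$. If such a decoder exists, then $\ell_N/\log N\to\infty$. Given a large $\ell$, take the least $N$ with $\ell_N\ge\ell$. Since $\ell_{N-1}<\ell$, we have $\log N=o(\ell)$. Thus $\log M\le\ell<K$ and $A\le\ell^{O(1)}$. Theorem 2 solves $\mathrm{CLWE}(\ell,\ell^{-c})$, for some constant $c$, in time $N^{O(1)}=2^{o(\ell)}$. This contradicts Hypothesis E. Theorem 1 supplies the matching decoder for $K=N$, with noise gain $O(\sqrt{\log N})$. ∎

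*Remark 2:* Part (i) also covers exact reliable measurements, provided that $y$ is rounded to multiples of $\Delta=N^{-O(1)}$ and the required error is $1/20$. To see this, replace each $v_m$ in (19) by its nearest integer. This makes at least $\alpha M$ entries zero and moves each entry by $O(\zeta)$ in expectation. Given $(x,v)$, each $\phi_m^Tx$ is Gaussian with variance $\|x\|^2$, which exceeds 1 with high probability. The rounded vector $y$ therefore changes with probability $O(M\zeta/\Delta)+o(1)$, and this vanishes for an inverse polynomial $\zeta$. Some limit on precision is needed for this construction, because lattice reduction solves CLWE with exponentially small noise [26].

The obstruction in Corollary 1 is computational. Global optimization of a regularized correntropy cost needs far fewer measurements.

**Proposition 1.** *Let $H=K\log(MN)$ and $\zeta>0$. There is an absolute constant $C_0$ such that, if $M\ge C_0H/\alpha$, an exhaustive search achieves*
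$$\|\hat x-x\|\le C_0\Big(1+\sqrt{H/(\alpha^2M)}\Big)\zeta$$
*in model (2), with probability at least $1-M^{-1}\log_2(2+\sigma_0/\zeta)$.*

The proof is given in Appendix C.

### B. Low-degree tests: the sharp constant for sparse signals

Theorem 2 needs $\alpha\to0$ and does not capture the factor $\log(eN/K)$. We now treat fixed $\alpha$, and obtain both this factor and the constant in a restricted model of computation.

For a noise law $P$, let $p=P*\gamma_1$ and $J(P)=\int p'^2/p$.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ and all sufficiently small $\alpha$, there is a law $P$ with $P(\{0\})>\alpha$ and $J(P)\le(1+\varepsilon/2)\alpha^2L/\pi^2$.*

The construction is given in Appendix D.

Under $\mathbb P_1$, let $S$ be a uniform $K$-subset of the coordinates, let $x=1_S/\sqrt K$, and let $y=\Phi x+v$ with independent $v_m\sim P$. Under $\mathbb P_0$, let $y$ and $\Phi$ have the same marginal laws but be independent.

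A statistic has *column degree* at most $k$ if it is a sum of $\mathbb P_0$-square-integrable functions, each depending on $y$ and at most $k$ columns of $\Phi$. This class contains the degree-$k$ polynomials in $\Phi$ whose coefficients are arbitrary square-integrable functions of $y$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, a sufficiently small $\alpha>0$, and $\zeta\ge0$. There are $c>0$ and a law $P$ with $P([-\zeta,\zeta])>\alpha$, having a density if $\zeta>0$, for which the following holds. If*
$$K\to\infty,\qquad K\le N^{\varepsilon^2/128},\qquad M\le(1-\varepsilon)M_*,$$
*then, uniformly over statistics $F$ of column degree at most $cK$ with finite variances,*
$$|E_1F-E_0F|\le o(1)\sqrt{\mathrm{Var}_0F+\mathrm{Var}_1F}.$$

*Proof.* Take the law of Lemma 3. If $\zeta>0$, convolve it with the uniform law on $[-\zeta,\zeta]$. By convexity of Fisher information, this does not increase $J=J(P)$. In this proof put $\eta=\varepsilon/8$. By (4), $D\le2K\log N$ for $K\ge3$, so
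$$MJ\le2(1-4\eta)K\log N.\tag{20}$$

*Step 1: likelihood ratios.* For $0<t<1$, define
$$r_t(y,g)=\frac{(P*\gamma_{\sqrt{1-t}})(y-\sqrt t\,g)}{p(y)}.$$
Let $U\subset S$ have size $j$ with $0<j<K$. Given $S$, the density of $(y,\Phi_U)$ under $\mathbb P_1$ relative to $\mathbb P_0$ is
$$R_U=\prod_mr_{j/K}\Big(y_m,\ j^{-1/2}\sum_{n\in U}\Phi_{mn}\Big).$$

Let $h_k$ be the orthonormal Hermite polynomials. Put $c_k(y)=E[h_k(G)\mid v_1+G=y]$, where $G\sim N(0,1)$ is independent of $v_1$. Standard Gaussians $g,G$ with correlation $\sqrt t$ satisfy $E[h_k(g)\mid G]=t^{k/2}h_k(G)$. Therefore
$$r_t(y,g)=1+\sum_{k\ge1}t^{k/2}c_k(y)h_k(g),\qquad Ec_k^2\le1,\qquad c_1=-p'/p.$$
It follows that $(r_t-1)/\sqrt t\to c_1(y)g$ in $L^2(\mathbb P_0)$ as $t\to0$.

The function $[(1+u)^{1+\eta}-1-(1+\eta)u]/u^2$ is bounded and continuous on $[-1,\infty)$, with value $\eta(1+\eta)/2$ at zero. Hence $E_0r_t^{1+\eta}=1+\eta(1+\eta)Jt/2+o(t)$. Choose $c\in(0,1)$ such that
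$$E_0r_t^{1+\eta}\le\exp\big(\eta(1+2\eta)Jt/2\big)\qquad(0<t\le c).$$
With (20), this gives $E_0R_U^{1+\eta}\le N^{\eta(1-2\eta)|U|}$ whenever $|U|\le cK$.

*Step 2: a typical event.* Let $\mathcal G$ be the event that $R_U\le N^{(1-\eta)|U|}$ for every nonempty $U\subset S$ with $|U|\le cK$. Markov's inequality applied to $R_U^\eta$ gives
$$\mathbb P_1(\mathcal G^c)\le\sum_{j\ge1}\big(KN^{-\eta^2}\big)^j=o(1).$$

*Step 3: orthogonal decomposition.* Assume that $E_0F=0$, and write $\|\cdot\|_*$ for the $L^2(\mathbb P_0)$ norm. The Efron–Stein decomposition over the columns, conditional on $y$, gives $F=\sum_{|U|\le cK}F_U(y,\Phi_U)$. The terms are orthogonal, and $F_U$ has mean zero over each column in $U$. The decomposition can be applied to each summand of $F$ separately. It therefore also holds $\mathbb P_1$-almost surely, since the marginals involved are absolutely continuous.

Given $S$, the event $\mathcal G$ depends only on $(y,\Phi_S)$, and the other columns are independent of these variables. So $E_1[F_U1_{\mathcal G}\mid S]=0$ unless $U\subset S$. If $U\subset S$, then
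$$E_1[F_U^21_{\mathcal G}\mid S]\le N^{(1-\eta)|U|}\|F_U\|_*^2.$$
Since $\Pr(U\subset S)\le(K/N)^{|U|}$, the Cauchy–Schwarz inequality gives
$$\big|E_1[(F-F_\emptyset)1_{\mathcal G}]\big|\le\|F\|_*\Big(\sum_{j\ge1}(K^2N^{-\eta})^j\Big)^{1/2}=o(1)\|F\|_*.$$

The vector $y$ has the same law in both models, so $|E_1[F_\emptyset1_{\mathcal G}]|\le\|F\|_*\mathbb P_1(\mathcal G^c)^{1/2}$. Finally,
$$\big|\mathbb P_1(\mathcal G)E_1F-E_1[F1_{\mathcal G}]\big|\le\big(\mathbb P_1(\mathcal G^c)\,\mathrm{Var}_1F\big)^{1/2}.$$
These three bounds prove the theorem. ∎

*Remark 3:* Reconstruction is at least as hard as this detection problem. Suppose that $\|\hat x-x\|\le1/2$. On a held-out measurement, the statistic $\arctan(y_m)\,\phi_m^T\hat x/\|\hat x\|$ has mean at least $\frac13E(1+y_m^2)^{-1}$ under $\mathbb P_1$ and mean zero under $\mathbb P_0$. Like other low-degree bounds, Theorem 3 is evidence of hardness and does not by itself exclude all polynomial-time decoders.

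## VI. Conclusion

Kernel annealing makes the Gaussian blur of the residuals known, so that it can be deconvolved. For small $\alpha$, this reduces the number of Gaussian measurements needed under oblivious noise to $(\pi^2+o(1))D/(\alpha^2\log(1/\alpha))$.

For noise-stable decoders and polynomially related $K$, $N$ and $1/\alpha$, the exponents are optimal under worst-case quantum lattice hardness. For dense signals and polylogarithmic noise gain, the logarithm is also optimal under Hypothesis E. For fixed small $\alpha$ and very sparse signals, the low-degree detection bound matches the constant.

The improvement over convex costs is asymptotic, and the iteration count has not been optimized for practical use. It remains open to obtain the factor $\log(eN/K)$ by a lattice reduction, and to prove such a reduction for exact measurements of unlimited precision.

## Appendix A: Proof of Lemma 1

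Let $q(\xi)=(1-\xi/\omega)e^{\xi^2/2}$. The derivative of the first term of (5) is $k(u)=\frac2\pi\int_0^\omega q(\xi)\cos\xi u\,d\xi$, so $|k|\le\omega e^{\omega^2/2}$. Since $q(\omega)=0$, two integrations by parts give
$$u^2|k(u)|\le|q'(0)|+|q'(\omega)|+\int_0^\omega|q''|\le C\omega^3e^{\omega^2/2}.$$
This proves the derivative bound in (6).

From $E\cos\xi(u+g)=e^{-\xi^2/2}\cos\xi u$ we obtain the Fejér kernel
$$Ek(u+g)=\mathcal F(u):=\frac{2(1-\cos\omega u)}{\pi\omega u^2}.$$
Thus $\int k=\int\mathcal F=2$. Since $k$ is even, the limits in (6) follow.

We have $\mathcal F\ge0$ and $\mathcal F(u)\ge(\omega/\pi)(1-\omega^2u^2/12)$. Applying these to $Ek(u+rg)=E\mathcal F(u+\sqrt{r^2-1}\,g)$ gives the first term of (7). For $0\le r\le2$, Jensen's inequality gives
$$E\frac1{1+(u+rg)^2}\ge\frac1{1+u^2+r^2}\ge\frac1{5(1+u^2)}.\tag{21}$$
The second term of (7) follows because $2/(5\pi)>1/8$. ∎

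## Appendix B: Proof of the Fluctuation Bound (12)

Put $T=12\sqrt L$, and let $\bar f_m(t)$ be $f_m$ evaluated at the projection of $t$ onto $[-T,T]$. We use $D/M\le\alpha^2L$ and $B^2\le CL^3\alpha^{\eta-1}$. Splitting the entries of $G\sim N(0,I_N)$ at magnitude $\tau$ gives
$$E\sup_{h\in\mathcal H}G^Th\le12\tau\sqrt K+2\sqrt{NE(|g|-\tau)_+^2}\le14\sqrt D.\tag{22}$$

*1) Clipping.* By (6), $|\psi-c_m|\le\pi B$. Hence, for every $\sigma$,
$$|f_m(t)-\bar f_m(t)|\le2\pi B|t|1_{\{|t|>T\}}\le2\pi B(|t|-T/2)_+^2.$$
Consider
$$Y=\sup_{h\in\mathcal H}\big\|(|\Phi h|-T/2)_+\big\|=\sup_{h\in\mathcal H,\ \|z\|\le1}\Big(z^T\Phi h-\frac T2\|z\|_1\Big).$$
On this index set, $\|zh^T-z'h'^T\|_F^2\le8\|z-z'\|^2+2\|h-h'\|^2$. Apply the Sudakov–Fernique inequality for processes with equal means [27], comparing with $\sqrt8\,z^TG'+\sqrt2\,h^TG-\frac T2\|z\|_1$ for an independent $G'\sim N(0,I_M)$. With (22), this gives
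$$EY\le\sqrt{8M}\,e^{-T^2/128}+20\sqrt D.$$
The variable $Y$ is 2-Lipschitz in $\Phi$. Thus $Y^2/M\le C\alpha^2L$ with probability at least $1-e^{-D/2}$. Also $E(2|g|-T/2)_+^2\le4\alpha^2$. Replacing $f_m$ by $\bar f_m$ therefore changes the left side of (12) by at most $CB\alpha^2L$.

*2) A fixed width.* For $|t|\le T$,
$$|f_m'(t)|\le|\psi(u_m+t)-c_m|+T|\psi'(u_m+t)|.$$
By (6), this is at most $CBT$ when $|u_m|\le2T$, and at most $4B/|u_m|$ otherwise. So $\bar f_m$ has Lipschitz constant at most $\Lambda_m=CBT^2/\sqrt{1+u_m^2}$, and $\|\Lambda\|=CBT^2\sqrt{M\nu}$. Let
$$Z_\sigma=\sup_{h\in\mathcal H}\sum_m\big[E\bar f_m(\|h\|g)-\bar f_m(\phi_m^Th)\big].$$
Symmetrization, the contraction principle [28] and (22) give, with independent random signs $\epsilon_m$,
$$EZ_\sigma\le2E\sup_{h\in\mathcal H}\sum_m\epsilon_m\Lambda_m\phi_m^Th\le28\|\Lambda\|\sqrt D.$$
Moreover $Z_\sigma$ is $2\|\Lambda\|$-Lipschitz in $\Phi$. With probability at least $1-e^{-T^2D/2}$,
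$$Z_\sigma/M\le CBT^3\sqrt{\nu D/M}.\tag{23}$$

*3) All widths.* The function $\sigma\mapsto M^{-1}\sum_m\arctan(|v_m|/\sigma)$ takes values in $[0,\pi/2]$, and each summand is nonincreasing. Partition $(0,\infty)$ into at most $2\alpha^{-2}$ intervals on which it varies by at most $\alpha^2$. Two widths in the same interval satisfy
$$\frac1M\sum_m|\arctan u_m-\arctan u_m'|\le\alpha^2.$$
Their values of $\nu$ then differ by at most $\alpha^2$.

By (6) and the inequality $1+u^2\le2(1+t^2)(1+(u+t)^2)$, the value $\bar f_m(t)$ is $CBT^3$-Lipschitz as a function of $\arctan u_m$. So the values of $Z_\sigma/M$ within an interval differ by at most $CBT^3\alpha^2$.

Apply (23) at one point of each interval. The total failure probability is at most $2\alpha^{-2}e^{-72LD}\le e^{-D}$. Outside this event, for all $\sigma$,
$$\frac{Z_\sigma}M\le CBT^3\Big(\sqrt{(\nu+\alpha^2)D/M}+\alpha^2\Big)\le\frac\eta8\nu+\frac C\eta B^2T^6\alpha^2L.$$
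The last term is at most $C\eta^{-1}L^7\alpha^{1+\eta}$. Adding the clipping error proves (12). ∎

## Appendix C: Proof of Proposition 1

Let $A=C_0(1+\sqrt{H/(\alpha^2M)})$, let $\Psi'=\arctan$, and define the cost
$$Q(u)=\frac{1600}A\Psi(u)-e^{-A^2u^2/2}.$$
Start from $w=0$ and $\sigma=\sigma_0$. While $\sigma\ge A\zeta$, replace $w$ by a minimizer of $\sum_mQ((y_m-\phi_m^Tw')/\sigma)$ over $K$-sparse $w'$ with $\|w'-w\|\le\sigma$, and then halve $\sigma$.

We show that $\|w-x\|\le\sigma$ is preserved. Since $x$ is feasible, it suffices to prove, with $u_m=v_m/\sigma$, that
$$X(h):=\frac1M\sum_m\big[Q(u_m+\phi_m^Th)-Q(u_m)\big]>0$$
for all $2K$-sparse $h$ with $r=\|h\|\in[1/2,2]$.

The heat equation and (21) give the first inequality below, and a Gaussian integral gives the second:
$$E\Psi(u+rg)-\Psi(u)\ge\frac1{40(1+u^2)},\qquad Ee^{-A^2(u+rg)^2/2}\le\frac{20}{A(1+u^2)}.$$
Fix $h$, and define $\nu$ as in Lemma 2. By Gaussian concentration, with probability at least $1-e^{-t}$, the $\Psi$ terms contribute at least $40\nu/A-CA^{-1}\sqrt{t/M}$ to $X(h)$. By Chernoff's bound, with probability at least $1-e^{-t}$,
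$$\frac1M\sum_me^{-A^2(u_m+\phi_m^Th)^2/2}\le\frac{40\nu}A+\frac tM.$$
Each reliable measurement has $e^{-A^2u_m^2/2}\ge e^{-1/2}$. Hence
$$X(h)\ge\alpha e^{-1/2}-\frac CA\sqrt{t/M}-\frac tM.$$

When $\|\Phi\|_F\le2\sqrt{MN}$, the function $X$ is $CA\sqrt N$-Lipschitz. Since $A\le2M$ and $1/\alpha\le M$, a net of size $e^{CH}$ approximates its values within $\alpha/4$. Take $t$ to be a large constant multiple of $H$, and then take $C_0$ large. With probability at least $1-1/M$, we have $X\ge\alpha/2$ on the net and $X>0$ throughout. A union bound over the at most $\log_2(2+\sigma_0/\zeta)$ widths completes the proof. ∎

## Appendix D: Proof of Lemma 3

In this appendix put
$$\eta=\frac\varepsilon{20},\qquad\omega^2=(1+\eta)L,\qquad s=\frac{2\pi}\omega,\qquad b=\frac{(1+\eta)\alpha\omega}\pi.$$
All limits are taken as $\alpha\to0$. Define
$$f(u)=\frac b2e^{-b|u|},\qquad\beta(u)=\frac b2\exp\Big(-\frac{b^2\omega^2}2-\frac{u^2}{2\omega^2}\Big)\le f(u).$$
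We move the part $\beta$ of the Laplace density $f$ onto a lattice, obtaining the positive measure
$$\tilde P=(f-\beta)\,du+s\sum_{j\in\mathbb Z}\beta(js)\delta_{js}.$$

Let $p_0=f*\gamma_1$ and $\varrho=\omega^2/(1+\omega^2)$. Poisson summation gives $\tilde P*\gamma_1=p_0+\Delta$, where
$$\Delta(y)=2\beta(0)\sqrt\varrho\;e^{-y^2/(2+2\omega^2)}\sum_{k\ge1}e^{-\varrho k^2\omega^2/2}\cos(\varrho k\omega y).$$
Since $\varrho\omega^2\ge\omega^2-1$,
$$|\Delta(y)|+|\Delta'(y)|\le Cb\,\omega\,e^{-\omega^2/2}e^{-y^2/(8\omega^2)}.$$
Also $p_0\ge fEe^{-b|g|}\ge f/2$, and $b\omega\to0$. It follows that
$$\sup_y\frac{|\Delta(y)|}{p_0(y)}=o(1),\qquad\int\frac{\Delta'^2}{p_0}\le Cb\,\omega^3\alpha^{1+\eta}=o(b^2).$$

Thus $\tilde P$ has mass $1+o(1)$. Let $P$ be its normalization. Since $|p_0'|\le bp_0$,
$$J(P)\le(1+o(1))b^2=(1+o(1))(1+\eta)^3\frac{\alpha^2L}{\pi^2}.$$
Finally, $P(\{0\})=(1+o(1))sb/2=(1+\eta+o(1))\alpha$. Both claims follow for small $\alpha$. ∎

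## References

[1] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[2] E. J. Candès, J. Romberg and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

[3] Y. He, F. Wang, S. Wang, J. Cao and B. Chen, "Maximum correntropy adaptive filtering approach for robust compressive sensing reconstruction," arXiv:1706.03226, 2017.

[4] J. Jin, Y. Gu and S. Mei, "A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework," *IEEE J. Sel. Topics Signal Process.*, 2010.

[5] J. Wright and Y. Ma, "Dense error correction via $l_1$-minimization," *IEEE Trans. Inf. Theory*, 2010.

[6] E. Tsakonas, J. Jaldén, N. D. Sidiropoulos and B. Ottersten, "Convergence of the Huber regression M-estimate in the presence of dense outliers," *IEEE Signal Process. Lett.*, 2014.

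[7] C. Gao and J. Lafferty, "Model repair: Robust recovery of over-parameterized statistical models," arXiv preprint, 2020.

[8] T. d'Orsi, G. Novikov and D. Steurer, "Consistent regression when oblivious outliers overwhelm," *ICML*, 2021.

[9] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel, "Consistent estimation for PCA and sparse regression with oblivious outliers," *NeurIPS*, 2021.

[10] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," arXiv:2510.10665, 2025.

[11] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[12] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," *SOSA*, 2019.

[13] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," *STOC*, 2021.

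[14] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, 1990.

[15] J.-L. Goffin, "On convergence rates of subgradient optimization methods," *Math. Programming*, 1977.

[16] D. Bean, P. J. Bickel, N. El Karoui and B. Yu, "Optimal M-estimation in high-dimensional regression," *PNAS*, 2013.

[17] A. Gupte, N. Vafa and V. Vaikuntanathan, "Sparse linear regression and lattice problems," *TCC*, 2024.

[18] Z. Brakerski and N. Döttling, "Hardness of LWE on general entropic distributions," *EUROCRYPT*, 2020.

[19] D. Kim, D. Lee, J. Seo and Y. Song, "Toward practical lattice-based proof of knowledge from Hint-MLWE," *CRYPTO*, 2023.

[20] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," *CRYPTO*, 2010.

[21] C. L. Mallows, "Problem 78-4: Minimizing an integral," *SIAM Review*, 1978.

[22] P. J. Bickel, "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*, 1983.

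[23] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," *NeurIPS*, 2022.

[24] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv preprint, 2024.

[25] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, 2014.

[26] M. J. Song, I. Zadik and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[27] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv preprint, 2005.

[28] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
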